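# THE OPTIMAL HUTCHINSON ROBUSTNESS OF NORM-BOUNDED KERNEL REGRESSION DEPENDS ON THE GROWTH OF THE LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng, Liu and Wang showed that kernel regularized regression (KRR) with a smooth convex loss $V$ is Lipschitz in the Hutchinson metric. The squared constant is $O(R^2/\lambda)$, where $\lambda$ is the regularization parameter and $\lambda R^2$ bounds the $K$-functional. We study the smallest constant among all rules that obey the risk and norm bounds of KRR up to a fixed factor. Outputs are bounded, and $V$ is even with $V''$ positive and nonincreasing on $[0,\infty)$.

For a class of kernels in dimension at least two, including the linear and Gaussian kernels, every such rule has constant at least $cV(R)/\lambda$ when $\lambda R^2$ is small and $R$ is large. A perturbed multilevel Gibbs mean attains this order if the growth of the loss and the complexity exponent $s$ are small enough. In particular, if $\lambda R^2=\lambda^\beta$, $0<\beta<1$ and $s<1-\beta$, the optimal order is $\lambda^{\beta-2}$ for $t^2$ and $\lambda^{(\beta-3)/2}$ for $\sqrt{1+t^2}-1$, whereas KRR has order $\lambda^{\beta-2}$ for both. For the second loss and a fixed small accuracy, the worst case over kernels of exponent $s$ is $R^{\min\{2,\max\{1,s\}\}}/\lambda$, up to logarithms.

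*Mathematics Subject Classification.* Primary: 68Q32, 62G35; Secondary: 90C25, 41A46.

*Key words and phrases.* Kernel regularized regression, Hutchinson metric, robustness, lower bound, conjugate loss, $K$-functional, covering number.

## 1. Introduction

A learning algorithm should have a small risk, and its output should change little when the data are moved a little. For kernel methods both properties are usually derived from the convexity of a regularized risk. This paper studies how far the second property can be improved while the first is kept.

Let $X\subset\mathbb R^q$ be compact, $Y=[-1,1]$ and $Z=X\times Y$, and let $\mathcal P_Z$ be the set of probability measures on $Z$. Let $K$ be a Mercer kernel, normalized by $K(x,x)\le1$, with reproducing kernel Hilbert space $\mathcal H_K$. For a convex loss $V$ and $\rho\in\mathcal P_Z$, the KRR solution is

$$f_{\rho,\lambda}=\arg\min_{f\in\mathcal H_K}\big[\mathcal E_\rho(f)+\lambda\|f\|_K^2\big],\qquad \mathcal E_\rho(f)=\int_ZV(y-f(x))\,d\rho .$$

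Let $f_\rho$ minimize $\mathcal E_\rho$ over all measurable functions. The excess risk and the $K$-functional are

$$e_\rho(f)=\mathcal E_\rho(f)-\mathcal E_\rho(f_\rho),\qquad D(\rho,\lambda)=\min_{f\in\mathcal H_K}\big[e_\rho(f)+\lambda\|f\|_K^2\big].$$

If $D(\rho,\lambda)\le\varepsilon$ and $R=\sqrt{\varepsilon/\lambda}$, then

$$e_\rho(f_{\rho,\lambda})\le\varepsilon,\qquad \|f_{\rho,\lambda}\|_K\le R. \tag{1.1}$$

The dependence of $f_{\rho,\lambda}$ on $\rho$ has been bounded in total variation ([8, 11, 14]) and in transport metrics ([9, 16]). Sheng, Liu and Wang [13] considered losses with a strongly convex conjugate, and compared two outputs through

$$\Delta_\rho(f,g)=\int_Z|V'(y-f(x))-V'(y-g(x))|^2\,d\rho .$$

If $R\ge1$ and both $K$-functionals are at most $\varepsilon$, their Theorem 3.1 gives

$$\Delta_\rho(f_{\rho,\lambda},f_{\gamma,\lambda})\le C\,\frac{R^2}{\lambda}\,D_H^2(\rho,\gamma), \tag{1.2}$$

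where $D_H$ is the Hutchinson metric. They also proposed three losses $V_1,V_2,V_3$ of nearly linear growth as alternatives to $t^2$.

Three questions motivate this paper. (i) The order in (1.2) is the same for all four losses. Does a slowly growing loss give any real gain in this metric? (ii) Can another rule with the guarantees (1.1) be more robust than the exact minimizer? (iii) The capacity of $\mathcal H_K$ does not appear in (1.2). Does it affect the best possible bound?

Our contributions are as follows; the precise assumptions are in Section 2.

First, for regular kernels, such as the Gaussian kernel in dimension at least two, KRR has the order (1.2) for every loss considered here. No rule satisfying (1.1) up to a fixed factor can replace $R^2$ by anything of smaller order than $V(R)$. These statements hold for small $\varepsilon$ and large $R$.

Second, we construct a rule which does replace $R^2$ by $V(R)$ when $\varepsilon$ is a power of $\lambda$, the loss is subquadratic, and the capacity is small enough. Thus $V_1,V_2,V_3$ have a polynomial advantage over the least square loss, but exact minimization does not realize it.

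Third, for these three losses and a fixed small $\varepsilon$, we find the best power of $R$ for every complexity exponent $s$. It changes form at $s=1$ and at $s=2$.

Section 2 collects the definitions. Section 3 states the robustness results, and Section 4 gives a learning rate for the new rule. Section 5 discusses related work and what remains open. Lemmas and proofs are in Section 6, and standard probabilistic facts are in the Appendix.

Positive constants $c,C$ may change from line to line and never depend on $\lambda,\varepsilon,R$ or the distributions. We write $A\sim B$ if $cB\le A\le CB$.

## 2. Notations and concepts

The following is assumed throughout.

**Assumption.** $V\in C^2(\mathbb R)$ is even, $V(0)=0$, and $V''$ is positive and nonincreasing on $[0,\infty)$.

It holds for $t^2$ and for the three losses of [13]:

$$V_1(t)=|t|\ln\frac{|t|+\sqrt{t^2+4}}2-\sqrt{t^2+4}+2,$$

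$$V_2(t)=(1+|t|)\ln(1+|t|)-|t|,\qquad V_3(t)=\sqrt{1+t^2}-1 .$$

Put $c_V=V''(0)$. Then $V'$ is $c_V$-Lipschitz, so the conjugate loss is strongly convex, and by Theorem 2.1.5 of [12]

$$\frac{|V'(t)-V'(u)|^2}{2c_V}\le V(t)-V(u)-V'(u)(t-u)\le\frac{c_V}2(t-u)^2. \tag{2.1}$$

Since $V'$ is increasing and concave on $[0,\infty)$, for $t>0$ we have

$$V(t)\le tV'(t)\le2V(t),\qquad V'(t)/t\ \text{ and }\ V(t)/t^2\ \text{ are nonincreasing}. \tag{2.2}$$

The *growth index* $p_V=\limsup_{t\to\infty}tV'(t)/V(t)$ lies in $[1,2]$. It equals $1$ for $V_1,V_2,V_3$.

The function $f_\rho$ satisfies $|f_\rho|\le1$ and $\int_YV'(y-f_\rho(x))\,d\rho(y|x)=0$. With (2.1), this gives the comparison inequality of [13]:

$$\Delta_\rho(f,f_\rho)\le2c_V\,e_\rho(f). \tag{2.3}$$

Lipschitz constants on $Z$ refer to the distance $|y-y'|+\|K_x-K_{x'}\|_K$. The Hutchinson metric $D_H(\rho,\gamma)$ is the supremum of $\int\varphi\,d(\rho-\gamma)$ over $1$-Lipschitz functions $\varphi$. Every $f\in\mathcal H_K$ is bounded by $\|f\|_K$ and is $\|f\|_K$-Lipschitz.

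Fix a constant $a\ge2$. Let $0<\varepsilon\le1$, $R\ge1$ and $\lambda=\varepsilon/R^2$, and put

$$\mathcal P=\{\rho\in\mathcal P_Z:\ D(\rho,\lambda)\le\varepsilon\}.$$

A map $A:\mathcal P\to\mathcal H_K$ is an *admissible rule* if

$$e_\rho(A\rho)\le a\varepsilon,\qquad\|A\rho\|_K\le aR\qquad(\rho\in\mathcal P). \tag{2.4}$$

Its *robustness constant* $\Lambda(A)\in[0,\infty]$ is the least $\Lambda$ such that

$$\Delta_\rho(A\rho,A\gamma)\le\Lambda\,D_H^2(\rho,\gamma)\qquad(\rho,\gamma\in\mathcal P).$$

Let $\Lambda^*$ be the infimum of $\Lambda(A)$ over all admissible rules. By (1.1), KRR is admissible.

Let $B_R$ be the closed ball of radius $R$ in $\mathcal H_K$. For a set $\mathcal G$ of functions, $\mathcal N(\mathcal G,t)$ is the least size of a $t$-net of $\mathcal G$ in the uniform norm, with centers in $\mathcal G$. We say that $K$ has *complexity exponent* $s>0$ if

$$\ln\mathcal N(B_R,t)\le c_s(R/t)^s\qquad(R,t>0).$$

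We call $K$ *regular* if the following three conditions hold:

- $X=[-1,1]^q$ with $q\ge2$;
- $\mathcal H_K$ embeds boundedly in $C^{1,\alpha}(X)$ for some $0<\alpha\le1$;
- $x^{(1)}\psi(x)$ and $x^{(2)}\psi(x)$ belong to $\mathcal H_K$ for some continuous $\psi>0$, where $x^{(i)}$ is the $i$-th coordinate.

The normalized linear kernel and the Gaussian kernels are regular, and have every exponent $s>0$ ([17]). A kernel of the Sobolev space $H^\tau(X)$ with $\tau>1+q/2$ is regular and has exponent $q/\tau$ ([4]).

## 3. The robustness

In the lower bounds below, $\varepsilon_0$ and $R_0$ are positive constants depending only on $K$, $V$ and $a$. We begin with the exact minimizer.

**Proposition 3.1.** *For every kernel, $\Lambda(\mathrm{KRR})\le CR^2/\lambda$. If $K$ is regular, $\varepsilon\le\varepsilon_0$ and $R\ge R_0$, then $\Lambda(\mathrm{KRR})\sim R^2/\lambda$.*

The upper bound is (1.2), due to [13]. Our main lower bound applies to all admissible rules.

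**Theorem 3.1.** *If $K$ is regular, $\varepsilon\le\varepsilon_0$ and $R\ge R_0$, then*

$$\Lambda^*\ge c\,\frac{V(R)}{\lambda}. \tag{3.1}$$

We now define the rule used for the upper bounds. Let $\mathcal G\subset C(X)$ be a totally bounded set of $R$-Lipschitz functions, all bounded by some $T\ge1$. The main case is $\mathcal G=B_R$ and $T=R$. Two constants $c_0,c_1\in(0,1/2]$, depending only on $V$, will be fixed in the proof.

Put $T_k=2^{-k}T$, and let $L\ge1$ be the least integer with $T_L\le c_0\sqrt\varepsilon$. For $1\le k\le L$ choose a minimal $T_k$-net $\mathcal F_k\subset\mathcal G$. For $k\ge2$, link each member of $\mathcal F_k$ to a member of $\mathcal F_{k-1}$ within distance $T_{k-1}$.

Write $\mathcal F=\mathcal F_L$. Let $\mathcal A_k$ be the partition of $\mathcal F$ according to the ancestor in $\mathcal F_k$, and let $\mathcal A_0=\{\mathcal F\}$. The partitions are nested, $\mathcal A_L$ consists of singletons, and each cell of $\mathcal A_k$ has uniform diameter at most $4T_k$. Cells are always considered together with their level. Set

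$$n_k=1+\ln|\mathcal F_k|,\qquad \chi_k=\frac{T_k^2}{V(T_k)},\qquad N=\Big(\sum_{k=1}^L\sqrt{n_k\chi_k}\Big)^2,$$

$$\eta_k=\frac{\varepsilon}{4\sqrt N}\sqrt{\frac{\chi_k}{n_k}},\qquad \sigma^2=\frac{c_1\varepsilon}{N}.$$

For $w\in\mathbb R^{\mathcal F}$, put $\Phi_{\{f\}}(w)=w_f$ at level $L$, and recursively

$$\Phi_P(w)=-\eta_k\ln\sum_{Q\in\mathcal A_k,\ Q\subset P}e^{-\Phi_Q(w)/\eta_k}\qquad(P\in\mathcal A_{k-1}). \tag{3.2}$$

Let $\Phi$ be the function obtained at level $0$. Its gradient $\pi(w)=\nabla\Phi(w)$ is a probability vector on $\mathcal F$. Let $\zeta_\rho$ be the centered Gaussian process on $L^2(\rho_X)$ with covariance $\int fg\,d\rho_X$. The rule is

$$A_{\mathcal G}\rho=\sum_{f\in\mathcal F}\mathbb E[\pi_f(w_\rho)]\,f,\qquad w_\rho=\big(\mathcal E_\rho(f)+\sigma\zeta_\rho(f)\big)_{f\in\mathcal F}. \tag{3.3}$$

It is deterministic, is defined on all of $\mathcal P_Z$, and takes values in the convex hull of $\mathcal G$.

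**Proposition 3.2.** *Let*

$$I=\int_{c_0\sqrt\varepsilon/4}^{T}\sqrt{\frac{1+\ln\mathcal N(\mathcal G,t)}{V(t)}}\,dt .$$

*(i) For all $\rho,\gamma\in\mathcal P_Z$, with $C$ depending only on $V$,*

$$c_V^{-2}\Delta_\rho(A_{\mathcal G}\rho,A_{\mathcal G}\gamma)\le\|A_{\mathcal G}\rho-A_{\mathcal G}\gamma\|^2_{L^2(\rho_X)}\le C\,\frac{V'(T)^2I^2}{\lambda}\,D_H^2(\rho,\gamma).$$

*(ii) If $e_\rho(g)\le\varepsilon$ for some $g\in\mathcal G$, then $e_\rho(A_{\mathcal G}\rho)\le2\varepsilon$.*

*In particular, for $\mathcal G=B_R$ and $T=R$ the rule is admissible, and $\Lambda^*\le CV'(R)^2I^2/\lambda$.*

For kernels of small capacity this bound matches (3.1).

**Theorem 3.2.** *Let $K$ be regular with complexity exponent $s$, and let $\varepsilon=c_\beta\lambda^\beta$ with $0<\beta<1$ and $c_\beta>0$ fixed. Suppose that $V(t)=t^2$ or that $s<(2-p_V)(1-\beta)$. Then, as $\lambda\to0$,*

$$\Lambda^*\sim\frac{V(R)}{\lambda}.$$

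*In particular, if $s<1-\beta$, then*

$$\Lambda^*\sim\begin{cases}\lambda^{\beta-2},&V(t)=t^2,\\ \lambda^{(\beta-3)/2}\ln(1/\lambda),&V=V_1\text{ or }V_2,\\ \lambda^{(\beta-3)/2},&V=V_3,\end{cases}$$

*while $\Lambda(\mathrm{KRR})\sim\lambda^{\beta-2}$ for all four losses.*

For the linear and Gaussian kernels, the last statement covers every $0<\beta<1$. The next theorem treats arbitrary capacity.

**Theorem 3.3.** *Let $s>0$.*

*(i) If $K$ has complexity exponent $s\ne1$, then*

$$\lambda\Lambda^*\le C\min\big\{R^2,\ V'(R)^2\,(R+R^s\varepsilon^{-s/2})\big\}.$$

*For $s=1$ the same holds with the summand $R$ replaced by $R\ln^2(2R)$.*

*(ii) There is a kernel with complexity exponent $s$, on a compact subset of $\mathbb R^2$, such that for $\varepsilon\le\varepsilon_0$ and $R\ge R_0$*

$$\lambda\Lambda^*\ge c\begin{cases}R,&s\le1,\\ R^s,&1<s<2,\\ R^2/\ln R,&s\ge2.\end{cases}$$

Thus for $V_1,V_2,V_3$ and fixed $\varepsilon\le\varepsilon_0$, the best replacement for $R^2$ in (1.2) that is valid for all kernels of exponent $s$ is $R^{\min\{2,\max\{1,s\}\}}$, up to logarithms. For $V_3$ and $s\in(0,1)\cup(1,2)$ there is no logarithmic gap.

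## 4. Learning rates

The rule (3.3) can be applied to data. Let $\rho_z$ be the empirical measure of $m$ independent observations from $\rho$.

**Proposition 4.1.** *Let $\mathcal G=B_R$, $T=R$ and $\rho\in\mathcal P$. Then*

$$\mathbb E\,e_\rho(A_{\mathcal G}\rho_z)\le C\Big(\varepsilon+\frac{V'(R)^2I^2}{m}\Big).$$

**Theorem 4.1.** *Let $V=V_3$, and let $K$ have complexity exponent $0<s<2$. Suppose that $D(\rho,\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$, where $0<\beta<1$. Take $\lambda=m^{-2/(2\beta+\max\{1-\beta,s\})}$, $\varepsilon=c_\beta\lambda^\beta$ and $\mathcal G=B_R$. Then, for large $m$,*

$$\mathbb E\,e_\rho(A_{\mathcal G}\rho_z)\le C\,m^{-\min\left\{\frac{2\beta}{1+\beta},\ \frac{2\beta}{2\beta+s}\right\}}.$$

By (2.3), the same rate holds for $\Delta_\rho(A_{\mathcal G}\rho_z,f_\rho)$. The exponent is the one known for clipped support vector machines under a variance bound (Section 7.4 of [14]). Here it is obtained by a rule whose robustness has the optimal order when $K$ is regular and $s<1-\beta$.

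## 5. Further discussions

- **Comparison with the literature.** The results of [8, 9, 11, 13, 16] concern exact minimizers or stationary points. The closest to [13] is Theorem 7 of Eckstein, Iske and Trabs [9], which gives the order (1.2) for least squares and radial kernels. They also give an example in which the squared constant of KRR is at least $c/\lambda$, and note that it does not match their upper bound. For regular kernels, Theorem 3.1 closes this gap, and does so for every admissible rule. The quantity $\sqrt{\Lambda(A)}$ is a uniform, function-valued analogue of Hampel's local-shift sensitivity [10].

- **On the role of the loss.** An atom of mass about $\varepsilon/V(R)$ is the lightest one that an admissible rule cannot ignore. The proof of Theorem 3.1 uses such an atom to drag a zero of the output past a second, slower atom. At the moment of overtaking, the residual at the second atom is zero, and this is where $V'$ is most sensitive.

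- **On the norm bound.** Theorem 3.1 fails if outputs may be arbitrary functions. Let $\mathcal G$ consist of the members of $B_R$ truncated to $[-1,1]$, and take $T=1$. Truncation increases neither risks, Lipschitz constants nor covering numbers. Proposition 3.2 then gives excess risk $2\varepsilon$ with constant $O(\lambda^{-1-s/2})$. This is smaller than (3.1) when $\varepsilon=c_\beta\lambda^\beta$ and $s<1-\beta$.

- **On the methods.** Exponential weights along a chain of nets appear in [6], and multilevel Gibbs measures in [2]. Stabilizing a minimizer by a Gaussian linear perturbation is a standard device ([1]), and Gaussian interpolation of a soft maximum is used in [7]. In (3.3) the law of the perturbation itself depends on $\rho$, and the temperatures $\eta_k$ are chosen to keep this dependence Lipschitz. The hypercube in Theorem 3.3(ii) follows Assouad [3].

- **What is not determined.** For $V_1,V_2,V_3$, with $\varepsilon=c_\beta\lambda^\beta$ and $1-\beta<s<2$, the bounds of Theorem 3.3 differ by a factor of at most $\varepsilon^{-s/2}$, apart from logarithms. We do not know the exact order in this range. We also make no claim that (3.3) can be computed efficiently.

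## 6. Proofs

### 6.1. Lemmas

For a regular kernel, $(t,u)$ denotes the point $(t,u,0,\dots,0)\in X$. The embedding in $C^{1,\alpha}$ gives $\|K_x-K_{x'}\|_K\le C|x-x'|$.

**Lemma 6.1.** *Let $K$ be regular. There are $\kappa,r\in(0,1/2]$ such that the following hold for large $R$, with $x_*=(1/(\kappa R),0)$.*

*(i) For $|t|\le r$ there is $g_t\in B_{R/2}$ with $g_t(0)=0$, $g_t(x_*)=1$ and $g_t(t,r)=0$.*

*(ii) If $\|f\|_K\le aR$, $|f(0)|\le1/4$ and $|f(x_*)-1|\le1/4$, then $\partial_1f\ge\kappa R/4$ on $[-r,r]^2$.*

*Proof.* Put

$$g_t(x)=\kappa R\,\frac{\psi(x)}{\psi(x_*)}\Big(x^{(1)}-\frac tr\,x^{(2)}\Big).$$

It has the required values, and $\|g_t\|_K\le C_0\kappa R$ with $C_0\ge1$ depending only on $K$. Fixing $\kappa=1/(2C_0)$ proves (i) for every $r$.

In (ii) we have $f(x_*)-f(0)\ge1/2$. Hence $\partial_1f\ge\kappa R/2$ at some point between $0$ and $x_*$. The oscillation of $\partial_1f$ on $[-r,r]^2$ is at most $CaRr^\alpha$. Choose $r$ so that this is at most $\kappa R/4$, and take $R\ge1/(\kappa r)$. ∎

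Put $b=a/V(1/4)$ and assume $b\varepsilon\le1/4$. For a measure $\nu$ on $Z$ of mass at most $1/4$, define

$$\rho[\nu]=\nu+b\varepsilon\,\delta_{(x_*,1)}+\big(1-b\varepsilon-\nu(Z)\big)\delta_{(0,0)}. \tag{6.1}$$

Each of the last two atoms has mass at least $b\varepsilon$. So Lemma 6.1(ii) applies to every $f\in B_{aR}$ for which these two atoms contribute at most $a\varepsilon$ to the risk.

**Lemma 6.2.** *If $\|f-g\|_\infty\le t$, then*

$$\|f-g\|^2_{L^2(\rho_X)}\le C\,\frac{t^2}{V(t)}\,\big(e_\rho(f)+e_\rho(g)\big),$$

*where $C$ depends only on $V$.*

*Proof.* Fix $x$ and put $\phi(u)=\int_YV(y-f_\rho(x)-u)\,d\rho(y|x)$. Then $\phi'(0)=0$ and $\phi''(u)\ge V''(|u|+2)$. Therefore

$$|\phi'(u)|\ge V'(|u|+2)-V'(2)\ge c'V'(|u|),\qquad c'=\min\Big\{\frac{V''(4)}{c_V},\ 1-\frac{V'(2)}{V'(4)}\Big\}.$$

The first entry of the minimum covers $|u|\le2$, and the second covers $|u|\ge2$. Integrating in $u$ and then in $x$ gives $e_\rho(f)\ge c'\int V(f-f_\rho)\,d\rho_X$, and likewise for $g$. By (2.2) and convexity,

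$$\frac{V(t)}{t^2}(f-g)^2\le V(f-g)\le4V\Big(\frac{f-g}2\Big)\le2V(f-f_\rho)+2V(g-f_\rho).$$

Integration completes the proof. ∎

For $x\in X$, let $v(x)=(f(x))_{f\in\mathcal F}\in\mathbb R^{\mathcal F}$.

**Lemma 6.3.** *All derivatives of $\Phi$ of positive order are bounded, and $\pi(w)$ is a probability vector. Moreover, for every $w$:*

*(i) $\sum_f\pi_f(w)w_f\le\min_fw_f+\varepsilon/4$;*

*(ii) the function $x\mapsto v(x)^\top\nabla^2\Phi(w)v(x)$ has Lipschitz constant at most $32R\sum_kT_k/\eta_k$.*

*Proof.* For $Q\in\mathcal A_k$ with parent $P\in\mathcal A_{k-1}$, put $p_Q=e^{(\Phi_P-\Phi_Q)/\eta_k}$. These numbers sum to $1$ over the children of $P$, and (3.2) gives

$$\nabla\Phi_P=\sum_{Q\subset P}p_Q\nabla\Phi_Q,\qquad\nabla p_Q=-\frac{p_Q}{\eta_k}(\nabla\Phi_Q-\nabla\Phi_P). \tag{6.2}$$

By induction, $\nabla\Phi_P$ is a probability vector supported on $P$, and every derivative of positive order is a polynomial in the $p_Q$. This proves the first assertions.

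(i) We have $\Phi_P\le\min_{Q\subset P}\Phi_Q$, so $\Phi\le\min_fw_f$. Also

$$\sum_{Q\subset P}p_Q\Phi_Q=\Phi_P-\eta_k\sum_{Q\subset P}p_Q\ln p_Q\le\Phi_P+\eta_kn_k .$$

Iterating over the levels gives $\sum_f\pi_fw_f\le\Phi+\sum_k\eta_kn_k=\Phi+\varepsilon/4$.

(ii) Let $F_Q(x)=\nabla\Phi_Q(w)\cdot v(x)$, which is a convex combination of the members of $Q$. Differentiating (6.2) and iterating yields

$$v(x)^\top\nabla^2\Phi(w)v(x)=-\sum_{k=1}^L\frac1{\eta_k}\sum_{Q\in\mathcal A_k}\pi(Q)\,\big(F_Q(x)-F_P(x)\big)^2,$$

where $P$ is the parent of $Q$ and $\pi(Q)=\sum_{f\in Q}\pi_f(w)$. The function $F_Q-F_P$ is bounded by $4T_{k-1}=8T_k$ and is $2R$-Lipschitz. Its square is therefore $32RT_k$-Lipschitz. ∎

**Lemma 6.4.** *Let $\alpha_i=i^{2/s-1}$ if $s<2$, and $\alpha_i=2\ln(i+1)$ if $s\ge2$. On $X=(\{0\}\cup\{1/i:i\ge1\})\times[-1,1]$ put*

$$K\big((u,t),(u',t')\big)=\frac12\Big(tt'+\sum_{i\ge1}\alpha_i^{-1}\mathbf 1_{\{u=u'=1/i\}}\Big).$$

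*Then $K$ is a normalized Mercer kernel with complexity exponent $s$.*

*Proof.* Continuity follows from $\alpha_i\to\infty$, and the normalization from $\alpha_i\ge1$. The space $\mathcal H_K$ consists of the functions

$$f=b_0t+\sum_{i\ge1}b_i\mathbf 1_{\{u=1/i\}},\qquad \|f\|_K^2=2\Big(b_0^2+\sum_{i\ge1}\alpha_ib_i^2\Big)<\infty .$$

Let $f\in B_1$ and $0<h\le1$. Round every $b_i$ towards zero to a multiple $hj_i$ of $h$. The result lies in $B_1$ and is within $2h$ of $f$. Moreover $|j_0|\le1/h$ and $\sum_{i\ge1}\alpha_ij_i^2\le h^{-2}$.

Put $\vartheta(x)=\sum_{j\in\mathbb Z}e^{-xj^2}$. For every $\theta>0$, each such sequence satisfies $1\le\exp(\theta h^{-2}-\theta\sum_{i\ge1}\alpha_ij_i^2)$. Summing over the sequences gives

$$\ln\mathcal N(B_1,2h)\le\ln(3/h)+\theta h^{-2}+\sum_{i\ge1}\ln\vartheta(\theta\alpha_i).$$

For $s<2$ take $\theta=h^{2-s}$. The last sum is then at most $\int_0^\infty\ln\vartheta(\theta x^{2/s-1})\,dx=Ch^{-s}$. For $s\ge2$ take $\theta=1$, and the last sum converges. In both cases the right side is at most $Ch^{-s}$. Finally, $\mathcal N(B_1,t)=1$ for $t\ge1$, and scaling gives the bound for $B_R$. ∎

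### 6.2. Proof of the results

*Proof of Proposition 3.1.* For completeness we recall the argument of [13]. Let $f=f_{\gamma,\lambda}$ and $h=f_{\rho,\lambda}-f$. Optimality of $f$ gives $2\lambda\langle f,h\rangle_K=\int V'(y-f)h\,d\gamma$. Optimality of $f+h$ and (2.1) then give

$$\frac{\Delta_\rho(f+h,f)}{2c_V}+\lambda\|h\|_K^2\le\int_ZV'(y-f(x))h(x)\,d(\rho-\gamma)\le3c_VR\,\|h\|_K\,D_H(\rho,\gamma).$$

Maximizing over $\|h\|_K$ proves the upper bound.

Now let $K$ be regular. Choose a constant $r'\in(0,r]$ so small that $|f(0,r')-f(0)|\le\kappa Rr/16$ for all $f\in B_R$. Put

$$C_1=\frac{\|x^{(2)}\psi\|_K}{r'\min\psi},\qquad\mu=\frac{C_1^2\lambda}{V(1/4)} .$$

For small $\varepsilon$ we have $\mu\le1/4$. Let $J(f)$ be $\lambda\|f\|_K^2$ plus the contribution to the risk of the last two atoms in (6.1), with $\nu(Z)=\mu$. Let $f$ minimize $J$.

Since $J(f)\le J(g_0)\le\varepsilon/4$, Lemma 6.1(ii) applies to $f$. For large $R$ we also have $|f(0,r')|\le\kappa Rr/8$. Hence there are points $x_0,x_1\in[-r,r]\times\{r'\}$ with

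$$f(x_0)=0,\qquad f(x_1)=1,\qquad|x_0-x_1|\le4/(\kappa R).$$

Let $\rho=\rho[\mu\delta_{(x_0,0)}]$ and $\gamma=\rho[\mu\delta_{(x_1,0)}]$. Then $D_H(\rho,\gamma)\le C\mu/R$. Since $f(x_0)=0$, we have $f_{\rho,\lambda}=f$ and $\rho\in\mathcal P$.

The function $\phi=x^{(2)}\psi/(r'\psi(x_1))$ has norm at most $C_1$, equals $1$ at $x_1$, and vanishes at $0$ and $x_*$. It is orthogonal to $f$, because $f\in\operatorname{span}\{K_0,K_{x_*}\}$. The regularized $\gamma$-risk of $f-\phi$ is therefore at most $J(f)+\lambda C_1^2$. In particular $\gamma\in\mathcal P$ for large $R$.

Put $\tilde f=f_{\gamma,\lambda}$. Strong convexity gives $J(\tilde f)\ge J(f)+\lambda\|\tilde f-f\|_K^2$, so

$$\lambda\|\tilde f-f\|_K^2+\mu V(\tilde f(x_1))\le\lambda C_1^2 .$$

Thus $\|\tilde f-f\|_K\le C_1$ and $(\tilde f-f)(x_1)\le-3/4$. It follows that $\tilde f(x_0)\le-3/4+C/R\le-1/2$, and so $\Delta_\rho(f,\tilde f)\ge\mu V'(1/2)^2$. Therefore $\Lambda(\mathrm{KRR})\ge cR^2/\mu\ge cR^2/\lambda$. ∎

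*Proof of Theorem 3.1.* Let $A$ be admissible with $\Lambda=\Lambda(A)<\infty$. Put

$$\mu=\frac{\varepsilon}{2V(R)},\qquad\theta=\frac{\kappa r}{16},\qquad M=\frac{2a}{\theta^2},\qquad x(t)=(t,r).$$

For $|t|\le r$ and small $\varepsilon$, define

$$\rho_t=\rho\big[\,M\mu\,\delta_{(x(t),0)}+\mu\,\delta_{(x(t/2),0)}\big].$$

The heavy atom moves twice as fast as the light one. The label is a function of the input, so $e_{\rho_t}=\mathcal E_{\rho_t}$. The function $g_t$ of Lemma 6.1 fits every atom except possibly the light one. Hence

$$D(\rho_t,\lambda)\le\mu V(R)+\varepsilon/4\le\varepsilon,$$

and $\rho_t\in\mathcal P$. Also $D_H(\rho_t,\rho_{t'})\le C\mu|t-t'|$.

Write $f_t=A\rho_t$. By (2.4) and Lemma 6.1(ii),

$$f_t(x(u))-f_t(x(u'))\ge\frac{\kappa R}4\,(u-u')\qquad(-r\le u'\le u\le r). \tag{6.3}$$

At the heavy atom, (2.4) and (2.2) give

$$V(f_t(x(t)))\le\frac{a\varepsilon}{M\mu}=\theta^2V(R)\le V(\theta R).$$

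So $|f_t(x(t))|\le\theta R$. Let $G(t)=f_t(x(t/2))$ be the output at the light atom. By (6.3),

$$G(-r)\ge\theta R>0,\qquad G(r)\le-\theta R<0 .$$

Keeping only the light atom in $\Delta_{\rho_t}(f_t,f_{t'})$, and using that $V'$ is odd, we obtain

$$\big|V'\big(f_t(x(t/2))\big)-V'\big(f_{t'}(x(t/2))\big)\big|^2\le C\Lambda\mu\,|t-t'|^2. \tag{6.4}$$

Since $V'$ is continuous and strictly increasing, (6.4) shows that $f_{t'}(x(t/2))\to G(t)$ as $t'\to t$. The functions $f_{t'}$ are uniformly Lipschitz, so $G$ is continuous.

Let $t_0<r$ be the largest zero of $G$. For $t>t_0$ we have $G(t)<0$, and (6.3) gives

$$f_t(x(t_0/2))\le-\frac{\kappa R}8\,(t-t_0).$$

Apply (6.4) to the pair $(t_0,t)$. It yields

$$V'\Big(\frac{\kappa R}8(t-t_0)\Big)^2\le C\Lambda\mu\,(t-t_0)^2 .$$

Divide by $(t-t_0)^2$ and let $t\downarrow t_0$. Since $V''(0)>0$, we get $\Lambda\ge cR^2/\mu=2cV(R)/\lambda$. ∎

*Proof of Proposition 3.2.* The integrand in $I$ is nonincreasing and $T_L>c_0\sqrt\varepsilon/2$. Comparing each term of $\sqrt N$ with the integral over $[T_k/2,T_k]$ gives $N\le4I^2$.

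Put $\ell=V'(2T)\le2V'(T)$. By (2.2) we have $T_k\le\ell\chi_k$. Hence

$$\sum_k\frac{T_k}{\eta_k}\le\frac{4\ell N}{\varepsilon},\qquad\sum_kT_kn_k\le\ell N. \tag{6.5}$$

(i) Let $\rho_t=(1-t)\rho+t\gamma$. With $\zeta_\rho$ and $\zeta_\gamma$ independent, the vector

$$w_t=\big(\mathcal E_{\rho_t}(f)+\sigma\sqrt{1-t}\,\zeta_\rho(f)+\sigma\sqrt t\,\zeta_\gamma(f)\big)_{f\in\mathcal F}$$

has the law of $w_{\rho_t}$. Its mean and covariance are affine in $t$. For smooth $\Psi$ with bounded derivatives, Proposition 7.1(ii) gives $\frac d{dt}\mathbb E\Psi(w_t)=\mathbb E(\mathcal L\Psi)(w_t)$, where

$$\mathcal L\Psi(w)=\int_Z\Big[\sum_f\partial_f\Psi(w)\,V(y-f(x))+\frac{\sigma^2}2\,v(x)^\top\nabla^2\Psi(w)v(x)\Big]\,d(\gamma-\rho).$$

Take $\Psi=\Phi$. The first term in the bracket is $\ell R$-Lipschitz on $Z$. By Lemma 6.3(ii) and (6.5), the second is $64\ell R$-Lipschitz. So $\Gamma=\mathcal L\Phi$ satisfies

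$$\|\Gamma\|_\infty\le65\,\ell R\,D_H(\rho,\gamma). \tag{6.6}$$

Let $h\in L^2(\rho_X)$ have norm $1$. Let $\partial_\theta$ be the derivative in the direction $\theta=(\int fh\,d\rho_X)_{f\in\mathcal F}$. By (3.3),

$$\int_X(A_{\mathcal G}\rho_t)\,h\,d\rho_X=\mathbb E\,\partial_\theta\Phi(w_t).$$

The operator $\mathcal L$ has constant coefficients, so it commutes with $\partial_\theta$. The standard normal variable $\xi=\zeta_\rho(h)$ satisfies $\operatorname{Cov}(\xi,w_t)=\sigma\sqrt{1-t}\,\theta$. By Proposition 7.1(i),

$$\frac d{dt}\int_X(A_{\mathcal G}\rho_t)\,h\,d\rho_X=\mathbb E\,\partial_\theta\Gamma(w_t)=\frac{\mathbb E[\xi\,\Gamma(w_t)]}{\sigma\sqrt{1-t}} .$$

Integrate over $0<t<1$, use (6.6), and take the supremum over $h$. This gives

$$\|A_{\mathcal G}\rho-A_{\mathcal G}\gamma\|_{L^2(\rho_X)}\le\frac{130\,\ell R}{\sigma}\,D_H(\rho,\gamma).$$

Since $R^2/\sigma^2=N/(c_1\lambda)$, the second inequality in (i) follows. The first holds because $V'$ is $c_V$-Lipschitz.

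(ii) Take $f\in\mathcal F$ with $\|f-g\|_\infty\le T_L$. We have $\int V'(y-f_\rho)(f-g)\,d\rho=0$. So (2.1), (2.3) and the Cauchy–Schwarz inequality give

$$e_\rho(f)\le e_\rho(g)+\sqrt{2c_V\varepsilon}\;T_L+\frac{c_V}2T_L^2\le\frac54\varepsilon,$$

once $c_0$ is fixed small enough.

In each cell $Q$ fix a member $f_Q$ minimizing $e_\rho$. Given $w_\rho$, draw $\hat f\in\mathcal F$ with law $\pi(w_\rho)$, and put $\bar e=\mathbb E\,e_\rho(\hat f)$. By convexity, $e_\rho(A_{\mathcal G}\rho)\le\bar e$.

Let $\hat f_k=f_Q$, where $Q$ is the cell of $\mathcal A_k$ containing $\hat f$. Then $\hat f_L=\hat f$ and $e_\rho(\hat f_k)\le e_\rho(\hat f)$. The function $\hat f_0$ is deterministic, with $e_\rho(\hat f_0)\le5\varepsilon/4$.

The increment $d_k=\hat f_k-\hat f_{k-1}$ belongs to a deterministic list of at most $e^{n_k}$ functions, each bounded by $8T_k$. Lemma 6.2 gives

$$\mathbb E\|d_k\|^2_{L^2(\rho_X)}\le C\chi_k\bar e. \tag{6.7}$$

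We have $|\zeta_\rho(d_k)|\le W_k\|d_k\|_{L^2(\rho_X)}$, where $W_k$ is the largest absolute value of at most $e^{n_k}$ standard normal variables. By Proposition 7.2(ii), $\mathbb EW_k^2\le Cn_k$. Lemma 6.3(i) and the Cauchy–Schwarz inequality now yield

$$\bar e\le e_\rho(\hat f_0)+\frac\varepsilon4+\sigma\sum_k\mathbb E|\zeta_\rho(d_k)|\le\frac32\varepsilon+C\sigma\sqrt{N\bar e}. \tag{6.8}$$

Here $C$ depends only on $V$. Fix $c_1$ so that $C\sqrt{c_1}\le1/4$. Then $\bar e\le\frac32\varepsilon+\frac14\sqrt{\varepsilon\bar e}$, which forces $\bar e\le2\varepsilon$.

The last assertion of the proposition follows from (1.1) and the convexity of $B_R$. ∎

*Proof of Theorem 3.2.* As $\lambda\to0$, we have $\varepsilon\to0$ and $R\sim\lambda^{(\beta-1)/2}\to\infty$. Theorem 3.1 gives the lower bound. Proposition 3.1 gives the statement on KRR and the upper bound for $t^2$.

In the other case choose $p\in(p_V,2)$ with $s<(2-p)(1-\beta)$. Then $V(t)/t^p$ is nonincreasing on some interval $[t_1,\infty)$, and $V(t)\ge ct^2$ on $[0,t_1]$. Since $s+p<2$,

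$$I\le CR^{s/2}\int_{c_0\sqrt\varepsilon/4}^{t_1}t^{-1-s/2}\,dt+\frac{C}{\sqrt{V(R)}}\int_{t_1}^R\Big(\frac Rt\Big)^{(s+p)/2}dt\le C\lambda^{-s/4}+\frac{CR}{\sqrt{V(R)}} .$$

Moreover $R^2/V(R)\ge cR^{2-p}\ge c\lambda^{-s/2}$. Thus $I^2\le CR^2/V(R)$, and (2.2) gives $V'(R)^2I^2\le CV(R)$. The upper bound now follows from Proposition 3.2.

The special cases use $V_1(R)\sim V_2(R)\sim R\ln R$ and $V_3(R)\sim R$. ∎

*Proof of Theorem 3.3.* (i) By (2.2) and convexity, $V(t)\ge V(1)\min\{t,t^2\}$ for $t\ge0$. So for $\mathcal G=B_R$,

$$I\le CR^{s/2}\Big(\varepsilon^{-s/4}+\int_1^Rt^{-(1+s)/2}\,dt\Big). \tag{6.9}$$

Propositions 3.1 and 3.2 give the claim.

(ii) For $s\le1$, apply Theorem 3.1 to the linear kernel on $[-1,1]^2$ and use $V(R)\ge V(1)R$.

For $s>1$, use the kernel of Lemma 6.4. Let $n$ be the largest integer with $\sum_{i\le n}\alpha_i\le R^2/4$. For large $R$ we have $n\ge cR^s$ if $s<2$, and $n\ge cR^2/\ln R$ if $s\ge2$.

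Put $\mu=4a\varepsilon/(nV(1/4))$. For $\omega\in\{0,1\}^n$, let $\rho_\omega$ give mass $\mu$ to each of the $2n$ points

$$\big((1/i,\ 2(y-\omega_i)/R),\ y\big),\qquad1\le i\le n,\quad y\in\{0,1\},$$

and the remaining mass to $((0,0),0)$. This is a probability measure for small $\varepsilon$. The function $Rt/2+\sum_{i\le n}\omega_i\mathbf 1_{\{u=1/i\}}$ lies in $B_R$ and fits every atom, so $\rho_\omega\in\mathcal P$.

Let $A$ be admissible. Call $i$ *bad* for $\omega$ if $|(A\rho_\omega)(1/i,0)-\omega_i|>1/4$. The point $((1/i,0),\omega_i)$ is an atom of $\rho_\omega$, so by (2.4) each $\omega$ has at most $n/4$ bad indices.

Choose $\omega$ and $i$ uniformly at random, and let $\omega'$ be $\omega$ with its $i$-th entry flipped. With probability at least $1/2$, the index $i$ is bad for neither. For such a pair,

$$\Delta_{\rho_\omega}(A\rho_\omega,A\rho_{\omega'})\ge\mu\,\big(V'(3/4)-V'(1/4)\big)^2 .$$

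The measure $\rho_{\omega'}$ is obtained from $\rho_\omega$ by moving two atoms by $2/R$ in the variable $t$, without changing their labels. Hence $D_H(\rho_\omega,\rho_{\omega'})\le4\mu/R$. Therefore $\Lambda(A)\ge cR^2/\mu\ge cn/\lambda$. ∎

*Proof of Proposition 4.1.* We repeat the proof of Proposition 3.2(ii), now drawing $\hat f$ from $\pi(w_{\rho_z})$. The functions $f_Q$ still minimize $e_\rho$, and expectations now include the sample. Then $\mathbb E\,e_\rho(A_{\mathcal G}\rho_z)\le\bar e$, and (6.7) remains valid.

Put $\varphi_k=V(y-\hat f_k(x))-V(y-\hat f_{k-1}(x))$, so that $|\varphi_k|\le\ell|d_k|\le8\ell T_k$. In place of (6.8) we have

$$\bar e\le\frac32\varepsilon+\sum_k\mathbb E\Big[\sigma|\zeta_{\rho_z}(d_k)|+\Big|\int\varphi_k\,d(\rho-\rho_z)\Big|\Big].$$

Let $U_k$ be the least $u\ge0$ for which (7.1) holds for all possible values of $\varphi_k$ and $d_k^2$, with the bounds $8\ell T_k$ and $64T_k^2$ respectively. There are at most $2e^{n_k}$ such functions, so Proposition 7.2 gives $\mathbb EU_k\le Cn_k$. By (7.1),

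$$\int d_k^2\,d\rho_z\le2\int d_k^2\,d\rho+CT_k^2U_k/m .$$

Using (6.7) and the Cauchy–Schwarz inequality, we get

$$\mathbb E|\zeta_{\rho_z}(d_k)|\le C\Big(\sqrt{n_k\chi_k\bar e}+\frac{T_kn_k}{\sqrt m}\Big),$$

$$\mathbb E\Big|\int\varphi_k\,d(\rho-\rho_z)\Big|\le C\ell\Big(\sqrt{\frac{n_k\chi_k\bar e}{m}}+\frac{T_kn_k}m\Big).$$

Sum over $k$, use (6.5), and write $S=\ell^2N/m$. Then

$$\bar e\le\tfrac32\varepsilon+C\big(\sqrt{\varepsilon\bar e}+\sqrt{\varepsilon S}+\sqrt{S\bar e}+S\big).$$

Hence $\bar e\le C(\varepsilon+S)$, and $S\le16V'(R)^2I^2/m$. ∎

*Proof of Theorem 4.1.* Here $|V'|\le1$. Since $\varepsilon^{-s/2}$ is a positive power of $1/\lambda$, (6.9) gives

$$I^2\le C(R+\lambda^{-s/2})\le C\lambda^{-\max\{1-\beta,s\}/2},$$

including when $s=1$. With the stated choice of $\lambda$, both terms in Proposition 4.1 are $O(\lambda^\beta)$, which is the asserted rate. ∎

## 7. Appendix: auxiliary results

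### 7.1. Gaussian identities

These are the Gaussian integration by parts and interpolation formulas (Section 7.2 of [15]). The term involving the mean comes from the chain rule.

**Proposition 7.1.** *Let $\Psi:\mathbb R^n\to\mathbb R$ be smooth, with bounded derivatives of all positive orders.*

*(i) If $(\xi,w)$ is jointly Gaussian and $\mathbb E\xi=0$, then $\mathbb E[\xi\Psi(w)]=\sum_j\operatorname{Cov}(\xi,w_j)\,\mathbb E\,\partial_j\Psi(w)$.*

*(ii) Let $w_t$ be Gaussian with mean $(1-t)m_0+tm_1$ and covariance $(1-t)\Sigma_0+t\Sigma_1$. Then $\mathbb E\Psi(w_t)$ is continuous on $[0,1]$, and on $(0,1)$*

$$\frac d{dt}\mathbb E\Psi(w_t)=\mathbb E\Big[\nabla\Psi(w_t)\cdot(m_1-m_0)+\frac12\operatorname{tr}\big(\nabla^2\Psi(w_t)(\Sigma_1-\Sigma_0)\big)\Big].$$

### 7.2. Tail bounds

Part (i) below is Bernstein's inequality (Theorem 2.10 of [5]). Part (ii) follows by integrating the tail.

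**Proposition 7.2.** *(i) If $|\varphi|\le B$ and $u>0$, then with probability at least $1-2e^{-u}$*

$$\Big|\int\varphi\,d(\rho_z-\rho)\Big|\le\sqrt{\frac{2u}m\int\varphi^2\,d\rho}+\frac{Bu}m. \tag{7.1}$$

*(ii) If $U\ge0$ and $\mathbb P(U>u)\le Je^{-u}$ for all $u>0$, where $J\ge1$, then $\mathbb EU\le1+\ln J$.*
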